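\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sure}{\xrightarrow{1}}
\newcommand{\oo}[2]{\left]#1,#2\right[}
\newcommand{\oc}[2]{\left]#1,#2\right]}

\title{Anonymous influence among pure conformists and anti-conformists:\\
a short proof of the classification of absorbing classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Markov model of anonymous influence of Grabisch, Poindron and
Rusinowska, for a finite society of pure conformists and pure anti-conformists.
Both groups are nonempty, and the agents of a group share their two thresholds.
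The main theorem of these authors lists the absorbing classes and the conditions
under which they occur. It is proved by enumerating candidates and testing them
for connectedness. We give a short proof which needs neither step. Every
absorbing class contains one of the two polarized states, and a class containing
both is either periodic or consists of all states that have a predecessor. The
list is then read off the table of transitions, for all values of the
parameters. The proof also shows that the statement in the arXiv version must be
amended: five conditions and a closing remark are corrected, and one aperiodic
class is added. Examples with at most six agents show that these changes are
needed.
\end{abstract}

\noindent\textbf{Keywords:} anonymous influence, anti-conformism, Markov chain,
absorbing class

\section{Introduction}

This paper deals with the long-run opinions of a society in which some agents
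follow the crowd and the others go against it. Influence is anonymous: an agent
reacts to the number of people who say `yes', whoever they are.

Anonymous influence among conformists was studied by \citet{FGR13}.
\citet{GPR19}, hereafter GPR, added anti-conformists. Their main result
(Theorem~1 in GPR) concerns the \emph{pure case}, where the society consists of a
nonempty group of conformists and a nonempty group of anti-conformists, each
with two common thresholds. It lists twenty absorbing classes with their
conditions of existence. The proof tabulates the transitions between eight basic
collections of states, combines them into chains and unions, rules out long
periods, and checks the connectedness of the surviving candidates one by one.

Our aim is to obtain the whole classification without this enumeration. Two
questions suffice: \emph{Which states must an absorbing class contain? Which
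states can it avoid?}

The answer to the first is that it contains one of the two \emph{polarized}
states, where one group says `yes' and the other says `no'. A class containing
only one of them consists of that state and its successors. The answer to the
second is that a class containing both avoids only the states with no
predecessor, unless it has period two or three for a simple reason. Hence no
candidate has to be tested for connectedness, and the complicated classes of the
list are all instances of a single collection.

The resulting list is not quite the one in the arXiv version of GPR, which fails
for some values of the parameters. We prove fourteen of its items exactly as
stated, correct the conditions of five others, add one class, and make explicit
the condition of the default class. We also correct the closing remark of the
statement. No hypothesis is added to those of GPR.

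We proceed as follows. Section~\ref{sec:model} presents the model and three
elementary facts about its transitions. Section~\ref{sec:conv} states the
classification and compares it with the original statement.
Section~\ref{sec:lit} discusses related work and Section~\ref{sec:concl}
concludes. The appendix contains the proof of the classification.

\section{The model}\label{sec:model}

\subsection{Description of the model}

We keep the notation of GPR. A society $N$ of $n$ agents is partitioned into a
set $N^c$ of $n^c\geq1$ conformists and a set $N^a$ of $n^a\geq1$
anti-conformists. The \emph{state} is the set $S\subseteq N$ of agents who say
`yes', and $s=|S|$ is its size. At the next step, agent $i$ says `yes' with
probability $p_i(s)$, independently of the others. This defines a Markov chain
on $2^N$ with transition probabilities
\[
\lambda_{S,T}=\prod_{i\in T}p_i(s)\prod_{i\notin T}\bigl(1-p_i(s)\bigr).
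\]
The rule $p_i$ is nondecreasing for a conformist and nonincreasing for an
anti-conformist. There are nonnegative integers $l^c,r^c,l^a,r^a$, with
$l^c+r^c<n$ and $l^a+r^a<n$, such that
\begin{align*}
(i\in N^c)\qquad & p_i(s)=0\Leftrightarrow s\leq l^c, &
 & p_i(s)=1\Leftrightarrow s\geq n-r^c,\\
(i\in N^a)\qquad & p_i(s)=1\Leftrightarrow s\leq l^a, &
 & p_i(s)=0\Leftrightarrow s\geq n-r^a.
\end{align*}

We write $\vee$ for maximum, $\wedge$ for minimum, and $[S,T]$ for the collection
of sets $K$ with $S\subseteq K\subseteq T$. Numerical intervals are sets of
integers, possibly empty. The sizes at which each group answers at random form
the intervals
\[
J^c=\oo{l^c}{n-r^c},\qquad J^a=\oo{l^a}{n-r^a}.
\]
Thus $J^c$ is empty exactly when $l^c+r^c=n-1$, and likewise for $J^a$.

\subsection{Basic properties of the transition matrix}

If $\lambda_{S,T}>0$, we write $S\to T$ and call $T$ a \emph{successor} of $S$.
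For states or collections of states, $\mathcal S\sure\mathcal T$ means that
$\mathcal T$ consists exactly of the successors of the states in $\mathcal S$.
A collection is \emph{closed} if it contains all successors of its states. The
\emph{absorbing classes} are the closed communicating classes, or equivalently
the minimal nonempty closed collections. So distinct absorbing classes are
disjoint, and every nonempty closed collection contains one. The \emph{period}
of a class is the greatest common divisor of the lengths of its closed paths,
and the class is \emph{aperiodic} if the period is~1.

Let $\cF(s)$ be the collection of successors of a state of size $s$. Given $s$,
each group says `no' surely, says `yes' surely, or can split in any way. This
gives Table~\ref{tab:F}, as in GPR. In particular $\cF(0)=\{N^a\}$ and
$\cF(n)=\{N^c\}$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
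\begin{tabular}{|c|c|c|c|}\hline
 & $s\leq l^c$ & $s\in J^c$ & $s\geq n-r^c$\\ \hline
$s\leq l^a$ & $\{N^a\}$ & $[N^a,N]$ & $\{N\}$\\ \hline
$s\in J^a$ & $[\emptyset,N^a]$ & $2^N$ & $[N^c,N]$\\ \hline
$s\geq n-r^a$ & $\{\emptyset\}$ & $[\emptyset,N^c]$ & $\{N^c\}$\\ \hline
\end{tabular}
\caption{The collection $\cF(s)$}\label{tab:F}
\end{table}

\begin{lemma}\label{lem:facts}
The following facts hold.
\begin{itemize}
\item[\textup{(F1)}] Replacing every state by its complement yields the same
model, with $l^c,r^c$ exchanged and $l^a,r^a$ exchanged.
\item[\textup{(F2)}] Every absorbing class contains $N^a$ or $N^c$.
\item[\textup{(F3)}] If $t>l^a\vee l^c$, that is, if $N^c\in\cF(t)$, then
$\cF(s)\subseteq\cF(t)$ for all $s\geq t$.
\end{itemize}
\end{lemma}

\begin{proof}
(F1) Exchanging `yes' and `no' turns $p_i(s)$ into $1-p_i(n-s)$, a rule of the
same type with $l$ and $r$ exchanged.

(F2) Every entry of the table contains one of $N^a,N^c,\emptyset,N$, and we have
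$\emptyset\to N^a$ and $N\to N^c$.

(F3) At size $t$, a conformist can say `yes' and an anti-conformist can say `no'.
The opposite answers are possible exactly at sizes below $n-r^c$ and $n-r^a$,
respectively. So any answer possible at $s\geq t$ is possible at $t$.
\end{proof}

Fact (F1) is the symmetry principle of GPR, and ``by symmetry'' always refers to
it. It leaves the numbers $n^a,n^c$ unchanged. It swaps the \emph{states} $N^a$
and $N^c$, and hence the roles of $\cF(n^a)$ and $\cF(n^c)$.

\section{Convergence of the model}\label{sec:conv}

\subsection{The absorbing classes in the pure case}

We first give the classification in compact form. Let
\[
\cU=\cF(0)\cup\cF(1)\cup\dots\cup\cF(n)
\]
be the collection of all states that have a predecessor.

\begin{proposition}\label{prop:structure}
Consider the model of Section~\ref{sec:model}.
\begin{itemize}
\item[\textup{(i)}] If $n^a\leq l^c$, then $\{N^a\}\cup\cF(n^a)$ is an absorbing
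class. If $n^a\leq r^c$, then $\{N^c\}\cup\cF(n^c)$ is an absorbing class. If at
least one of these inequalities holds, the classes so obtained are the only
ones.
\item[\textup{(ii)}] If $n^a>l^c\vee r^c$, there is a unique absorbing class
$\cK$. It contains $N^a$ and $N^c$, and:
\begin{itemize}
\item[\textup{(a)}] if $n^c\leq l^a\wedge r^a$, it is the class
$\cF(n^a)\sure\cF(n^c)\sure\cF(n^a)$, of period $2$;
\item[\textup{(b)}] if $N^a\sure N^c\sure\emptyset$ or $N^c\sure N^a\sure N$, it
is the cycle formed by these three states;
\item[\textup{(c)}] in all other cases, $\cK=\cU$ and $\cK$ is aperiodic.
\end{itemize}
\end{itemize}
\end{proposition}

Substituting the entries of Table~\ref{tab:F} gives the explicit list. We number
it as in GPR, mark corrected or added items with $\dagger$, and abbreviate two
sets that appear in their conditions:
\begin{align*}
E&=\bigl(\oo{r^c}{n-l^c}\cap\oo{l^a}{n-r^c}\bigr)\cup
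 \bigl((\oo{l^a}{n-r^a}\cup\oo{l^c}{n-r^c})\cap\oc{0}{r^c}\bigr),\\
E^\partial&=\bigl(\oo{l^c}{n-r^c}\cap\oo{r^a}{n-l^c}\bigr)\cup
 \bigl((\oo{r^a}{n-l^a}\cup\oo{r^c}{n-l^c})\cap\oc{0}{l^c}\bigr).
\end{align*}

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model} (pure case, with $N^a$ and $N^c$
nonempty), the absorbing classes are exactly those items below whose condition
holds.

\medskip\noindent
Absorbing states:
\begin{itemize}
\item[\textup{(1)}] $N^a$, when $n^c\geq(n-l^c)\vee(n-l^a)$;
\item[\textup{(2)}] $N^c$, when $n^c\geq(n-r^c)\vee(n-r^a)$.
\end{itemize}
Cycles and periodic classes:
\begin{itemize}
\item[\textup{(3)}] $N^a\sure\emptyset\sure N^a$, when $n-l^c\leq n^c\leq r^a$;
\item[\textup{(4)}] $N^c\sure N\sure N^c$, when $n-r^c\leq n^c\leq l^a$;
\item[\textup{(5)}] $N^a\sure N^c\sure N^a$, when
 $n^c\leq l^c\wedge l^a\wedge r^c\wedge r^a$;
\item[\textup{(6)}] $\emptyset\sure N^a\sure N^c\sure\emptyset$, when
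 $n-r^a\leq n^c\leq r^c\wedge r^a\wedge l^c$;
\item[\textup{(7)}] $N^a\sure N\sure N^c\sure N^a$, when
 $n-l^a\leq n^c\leq l^c\wedge l^a\wedge r^c$;
\item[\textup{(8)}] $N^a\sure[\emptyset,N^c]\sure N^a$, when
 $n^c\leq l^c\wedge l^a\wedge r^a$ and $r^c<n^c<n-l^c$;
\item[\textup{(9)}] $N^c\sure[N^a,N]\sure N^c$, when
 $n^c\leq r^c\wedge r^a\wedge l^a$ and $l^c<n^c<n-r^c$;
\item[\textup{(10)}] $[\emptyset,N^c]\sure[N^a,N]\sure[\emptyset,N^c]$, when
 $r^c\vee l^c<n^c\leq r^a\wedge l^a\wedge(n-l^c-1)\wedge(n-r^c-1)$.
\end{itemize}
Aperiodic intervals and unions of intervals:
\begin{itemize}
\item[\textup{(11)}] $[\emptyset,N^a]$, when $(n-l^c)\vee(r^a+1)\leq n^c<n-l^a$;
\item[\textup{(12)}] $[N^c,N]$, when $(n-r^c)\vee(l^a+1)\leq n^c<n-r^a$;
\item[\textup{(13)}$^\dagger$] $[\emptyset,N^a]\cup[\emptyset,N^c]$, when
 $J^a$ and $J^c$ are nonempty, $l^c\geq n-r^a-1$ and $n^c\in E$;
\item[\textup{(14)}$^\dagger$] $[N^a,N]\cup[N^c,N]$, when
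 $J^a$ and $J^c$ are nonempty, $l^a\geq n-r^c-1$ and $n^c\in E^\partial$;
\item[\textup{(15)}] $[\emptyset,N^a]\cup\{N^c\}$, when $l^c+r^c=n-1$,
 $r^a\geq r^c$, $l^c>l^a$ and $l^a<n^c<(n-r^a)\wedge(n-l^c)$;
\item[\textup{(16)}] $[N^c,N]\cup\{N^a\}$, when $l^c+r^c=n-1$,
 $l^a\geq l^c$, $r^c>r^a$ and $r^a<n^c<(n-l^a)\wedge(n-r^c)$;
\item[\textup{(17)}$^\dagger$] $[\emptyset,N^c]\cup\{N^a\}$, when $l^a+r^a=n-1$,
 $l^c\geq l^a$, $l^a<n^c<n-r^c$ and $n^c\in\oo{r^c}{n-l^c}\cup\oc{l^c}{r^c}$;
\item[\textup{(18)}$^\dagger$] $[N^a,N]\cup\{N^c\}$, when $l^a+r^a=n-1$,
 $r^c\geq r^a$, $r^a<n^c<n-l^c$ and $n^c\in\oo{l^c}{n-r^c}\cup\oc{r^c}{l^c}$;
\item[\textup{(19)}$^\dagger$] $[\emptyset,N^a]\cup[N^c,N]$, when $l^c+r^c=n-1$,
 $l^a<l^c$, $r^a<r^c$ and $l^a\wedge r^a<n^c\leq l^c\wedge r^c$;
\item[\textup{(20)}] $2^N$, when no other condition of the list holds;
 equivalently, when $(l^a\vee l^c)+(r^a\vee r^c)<n-1$ and
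 $l^a\wedge r^a<n^c<n-(l^c\vee r^c)$;
\item[\textup{(21)}$^\dagger$] $[\emptyset,N^c]\cup[N^a,N]$, when $l^a+r^a=n-1$,
 $l^c<l^a$, $r^c<r^a$ and $l^a\wedge r^a<n^c<n-(l^c\vee r^c)$.
\end{itemize}
The equality $l^c+r^c=n-1$ rules out conditions \textup{(8)--(10), (13), (14)}
and is required by \textup{(15), (16), (19)}. The equality $l^a+r^a=n-1$ rules
out conditions \textup{(11)--(14)} and is required by \textup{(17), (18), (21)}.
\end{theorem}

Both results are proved in the appendix. If $n^a,n^c\geq2$, any two items differ
in their states or in their period, so each condition is necessary and
sufficient for its class. If a group has a single member, several items may name
the same class, as (19) and (20) do when $n^c=1$. That class then occurs if and
only if one of their conditions holds.

\subsection{Relation with the original statement}

We compare with the arXiv version of GPR; we have not checked the text of the
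journal version. Items (1)--(12), (15) and (16) are unchanged. The differences
are listed below, and the rows mentioned are the examples of Table~\ref{tab:ex}.
\begin{itemize}
\item In (13), GPR require $l^c\geq n-r^a$, which misses the value $l^c=n-r^a-1$
(row~1). They also allow $J^a=\emptyset$, although the anti-conformists then
never split (row~2). The same applies to (14).
\item In (17), GPR omit $n^c>l^a$. Without it the states are the same, but the
class may be the periodic class (8) (row~3). The same applies to (18).
\item In (19), GPR require $l^a\vee r^a<n^c$, which is not necessary (row~4).
\item Item (21) is absent from GPR (row~5). It is the aperiodic counterpart of
(10), just as (17) is that of (8).
\item The closing remark of their theorem says that $l^c+r^c=n-1$ rules out (6),
(7) and (8). This should read (8), (9) and (10) (row~6).
\end{itemize}
The range of the default item (20) changes accordingly.

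\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|l|c|c|}\hline
Row & $n$ & $(l^c,r^c,l^a,r^a)$ & $\cF(1),\dots,\cF(n-1)$ & GPR & Actual\\ \hline
1 & 4 & $(1,0,0,2)$ & $[\emptyset,N^a],\ [\emptyset,N^c],\ [\emptyset,N^c]$
 & (20) & (13)\\
2 & 4 & $(1,0,0,3)$ & $\{\emptyset\},\ [\emptyset,N^c],\ [\emptyset,N^c]$
 & (13), (17) & (17)\\
3 & 5 & $(2,0,2,2)$ & $\{N^a\},\ \{N^a\},\ [\emptyset,N^c],\ [\emptyset,N^c]$
 & (8), (17) & (8)\\
4 & 6 & $(3,2,2,1)$ & $\{N^a\},\ \{N^a\},\ [\emptyset,N^a],\ [N^c,N],\ \{N^c\}$
 & (20) & (19)\\
5 & 4 & $(0,0,1,2)$ & $[N^a,N],\ [\emptyset,N^c],\ [\emptyset,N^c]$
 & (20) & (21)\\
6 & 5 & $(2,2,0,3)$ & $[\emptyset,N^a],\ \{\emptyset\},\ \{N^c\},\ \{N^c\}$
 & not (6) & (6)\\ \hline
\end{tabular}
\caption{Counterexamples to the original statement, all with $n^c=2$. In rows 1,
4 and 5 some state has no predecessor, so $2^N$ cannot be a class.}
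\label{tab:ex}
\end{table}

\section{Related literature}\label{sec:lit}

The closest work is GPR, whose proof is the only earlier one we know of. The
model, Table~\ref{tab:F}, the symmetry principle and the list itself, up to the
changes above, are theirs. Their connectedness checks also use paths through
$N^a$ and $N^c$, separately for each candidate. What we add is the use of (F2)
and (F3) from the outset, and the identification of the class with $\cU$ in
Proposition~\ref{prop:structure}. No result of GPR is assumed in our proof.

The model descends from the framework of aggregation functions of \citet{GR13}
and its anonymous version in \citet{FGR13}. An earlier treatment of
anti-conformism in this setting is the thesis of \citet{P16}, and \citet{P21}
extends the general framework to non-conformist societies. \citet{GL20} study
absorbing classes and cycles in the threshold model with anti-conformists, and
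\citet{NGS22} consider that model under random sequential updating. For a
survey, see \citet{GR20}.

\section{Concluding remarks}\label{sec:concl}

In the pure case, the long run is governed by the two polarized states. By
Proposition~\ref{prop:structure}, there are two absorbing classes if
$n^a\leq l^c\wedge r^c$, and one otherwise. The nine items (13)--(21) describe
the same phenomenon: every state that can occur after one step almost surely
occurs infinitely often. GPR also state, without proof, a second theorem for
societies with mixed agents. We have not treated that case.

\appendix

\section{Proof of Theorem~\ref{th:main}}

We first prove Proposition~\ref{prop:structure}, which contains all the
dynamics, and then rewrite its cases as inequalities. Rows and columns are those
of Table~\ref{tab:F}.

\subsection{Proof of Proposition~\ref{prop:structure}}

\paragraph{Part (i) and uniqueness.}
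Let $n^a\leq l^c$. By the first column, $\{N^a\}\cup\cF(n^a)$ is $\{N^a\}$,
$[\emptyset,N^a]$ or $\{N^a,\emptyset\}$. It is closed in each case; in the
second, this is because all its states have size at most $l^c$. So it contains an
absorbing class. That class omits $N^c$, hence contains $N^a$ by (F2), hence
equals $\{N^a\}\cup\cF(n^a)$.

Conversely, suppose that an absorbing class omits $N^c$. It contains $N^a$ by
(F2), and it omits $N$ since $N\to N^c$. Every entry of the last two columns
contains $N^c$ or $N$. Therefore $n^a\leq l^c$, and the class is the one just
found.

By symmetry, an absorbing class omitting $N^a$ exists if and only if
$n^a\leq r^c$, and it is then $\{N^c\}\cup\cF(n^c)$. Finally, a class containing
both $N^a$ and $N^c$ is the only absorbing class, by (F2) and disjointness. This
proves (i). It also shows that under the hypothesis of (ii),
\begin{equation}\label{eq:H}
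n^a>l^c\vee r^c,\qquad\text{that is,}\qquad n^c<n-(l^c\vee r^c),\tag{H}
\end{equation}
there is a unique absorbing class $\cK$, and that $N^a,N^c\in\cK$. Hence
$\cK\supseteq\cF(n^a)\cup\cF(n^c)$. We assume (\ref{eq:H}) in the rest of this
subsection.

\paragraph{Case (a).}
We have $n^c\leq l^a$ and $n^c<n-r^c$. The first row and symmetry give
\begin{equation}\label{eq:P}
\cF(n^c)=\begin{cases}\{N^a\}&\text{if }n^c\leq l^c,\\
{}[N^a,N]&\text{otherwise,}\end{cases}
\qquad
\cF(n^a)=\begin{cases}\{N^c\}&\text{if }n^c\leq r^c,\\
{}[\emptyset,N^c]&\text{otherwise.}\end{cases}\tag{P}
\end{equation}
The collection $\cF(n^c)$ contains $N^a$, and all its states have size at least
$n^a$. As $N^c\in\cF(n^a)$, (F3) gives $\cF(n^c)\sure\cF(n^a)$. By symmetry
$\cF(n^a)\sure\cF(n^c)$. The union of the two collections is thus closed, so it
equals $\cK$. They are disjoint and $N^a\to N^c\to N^a$, so the period is~2.

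\paragraph{Case (b).}
The cycle is completed by $\emptyset\sure N^a$ or by $N\sure N^c$.

\paragraph{Case (c).}
Since (a) fails, we may assume by symmetry that $n^c>l^a$. The collection $\cU$
is closed, so $\cK\subseteq\cU$. For the reverse inclusion it suffices to find
$t$ such that
\begin{center}
$\cK$ contains states of all sizes $0,\dots,t$, and $\cF(s)\subseteq\cK$ for all
$s\geq t$.
\end{center}
There are three possibilities.
\begin{itemize}
\item $n^c>l^c$. Then $n^c\in J^c$, so $\cF(n^c)\supseteq[\emptyset,N^c]$. By
(F3), we can take $t=n^c$.
\item $n^c\leq l^c$ and $n^c<n-r^a$. Then $\cF(n^c)=[\emptyset,N^a]$. As
$n^a>l^c\geq n^c>l^a$, (F3) shows that we can take $t=n^a$.
\item $n-r^a\leq n^c\leq l^c$. Then $\cF(n^c)=\{\emptyset\}$. As
$n^a>l^c\geq n-r^a$, the collection $\cF(n^a)$ is $[\emptyset,N^c]$ or
$\{N^c\}$, and the latter is case (b). So $\cK$ includes $[\emptyset,N^c]$, which
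includes every entry of the last row. We can take $t=n^c$.
\end{itemize}
In the first possibility there is a loop $N^c\to N^c$. In the other two there is
a closed path $N^a\to N^c\to\emptyset\to N^a$ of length 3, and one of length 2,
namely $N^a\to N^c\to N^a$ and $N^a\to\emptyset\to N^a$ respectively. So $\cK$ is
aperiodic.\qed

\subsection{Items (1) to (12)}

Let $n^a\leq l^c$. The class $\{N^a\}\cup\cF(n^a)$ is (1), (11) or (3) according
as $n^a\leq l^a$, $n^a\in J^a$ or $n^a\geq n-r^a$. Substituting $n^a=n-n^c$ gives
the stated conditions, and (11) is aperiodic because $N^a\to N^a$. Symmetry gives
(2), (12) and (4).

Next, (\ref{eq:H}) consists of the two inequalities $n^c<n-l^c$ and $n^c<n-r^c$.
The first is automatic if $n^c\leq r^c$, and the second if $n^c\leq l^c$. After
dropping the automatic inequalities, the four combinations in (\ref{eq:P}) are
exactly (5), (8), (9) and (10).

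Finally, $N^a\sure N^c\sure\emptyset$ means that $n^c\leq r^c\wedge r^a$ and
$n-r^a\leq n^c\leq l^c$. This is condition (6), and it implies (\ref{eq:H}).
Symmetry gives (7).

\subsection{Items (13) to (21)}

It remains to compute $\cU$ in case (c), that is, when
\begin{equation}\label{eq:C}
l^a\wedge r^a<n^c<n-(l^c\vee r^c)\quad\text{and conditions (6), (7) fail.}\tag{C}
\end{equation}

\paragraph{Case 1: $l^c+r^a\geq n-1$.}
The sizes split into five consecutive intervals, some possibly empty:
\[
\begin{array}{c|ccccc}
s & [0,l^a] & J^a & [n-r^a,l^c] & J^c & [n-r^c,n]\\ \hline
\cF(s) & \{N^a\} & [\emptyset,N^a] & \{\emptyset\} & [\emptyset,N^c] & \{N^c\}
\end{array}
\]
Here $n^c<n-l^c$ implies $n^c\leq r^a$. The lower bound in (\ref{eq:C}) therefore
reads $n^c>l^a$, which excludes (7). So (\ref{eq:C}) says that $n^c<n-l^c$, that
$n^c\in\oo{l^a}{n-r^c}$, and that $n^c\notin[n-r^a,l^c]$ if $n^c\leq r^c$.
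Separating $n^c>r^c$ from $n^c\leq r^c$, this is exactly $n^c\in E$.
\begin{itemize}
\item If $J^a$ and $J^c$ are nonempty, then
$\cU=[\emptyset,N^a]\cup[\emptyset,N^c]$. This is (13).
\item If $J^c=\emptyset$, then $n-l^c=r^c+1$, the hypothesis of Case~1 reads
$r^a\geq r^c$, and $E=\oo{l^a}{(n-r^a)\wedge(n-l^c)}$. So $n^c\in E$ forces
$J^a\neq\emptyset$, whence $l^a<l^c$ and $\cU=[\emptyset,N^a]\cup\{N^c\}$. This
is (15).
\item If $J^a=\emptyset$, the hypothesis reads $l^c\geq l^a$, and
$E=\oo{l^a}{n-r^c}\cap(\oo{r^c}{n-l^c}\cup\oc{l^c}{r^c})$. By the previous item,
$n^c\in E$ forces $J^c\neq\emptyset$, whence $\cU=[\emptyset,N^c]\cup\{N^a\}$.
This is (17).
\end{itemize}

\paragraph{Case 2: $l^a+r^c\geq n-1$.}
By symmetry with Case~1, we obtain (14), (16) and (18).

\paragraph{Case 3: $l^c+r^a<n-1$ and $l^a+r^c<n-1$.}
Conditions (6) and (7) fail, so (\ref{eq:C}) reduces to its two inequalities.
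\begin{itemize}
\item If $J^a$ and $J^c$ are nonempty, then together with the hypothesis of
Case~3 this amounts to $(l^a\vee l^c)+(r^a\vee r^c)<n-1$. The size
$(l^a\vee l^c)+1$ lies in $J^a\cap J^c$, so $\cU=2^N$. This is (20), with its
explicit condition.
\item If $J^c=\emptyset$, the hypothesis reads $l^a<l^c$ and $r^a<r^c$, and
$n-(l^c\vee r^c)=(l^c\wedge r^c)+1$. Both $l^c$ and $l^c+1$ lie in $J^a$, so
$\cF(l^c)=[\emptyset,N^a]$ and $\cF(l^c+1)=[N^c,N]$. These include all entries of
the first and last columns, so their union is $\cU$. This is (19).
\item If $J^a=\emptyset$, the hypothesis reads $l^c<l^a$ and $r^c<r^a$. Both
$l^a$ and $l^a+1$ lie in $J^c$, so $\cF(l^a)=[N^a,N]$ and
$\cF(l^a+1)=[\emptyset,N^c]$. These include all entries of the first and last
rows, so their union is $\cU$. This is (21).
\end{itemize}

The cases considered cover all parameters, and the one leading to (20) is
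disjoint from all the others. Hence the two forms of condition (20) are
equivalent. As for the closing assertions of the theorem, (8) and (10) require
$r^c<n^c<n-l^c$, so $l^c+r^c<n-1$. Likewise (11) requires $r^a<n^c<n-l^a$, so
$l^a+r^a<n-1$. Items (9) and (12) follow by symmetry, and the other assertions
are part of the conditions themselves.\qed

\end{document}
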